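# EXACT ASYMPTOTIC DYNAMIC REGRET FOR HIGH-DIMENSIONAL ONLINE LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the minimax dynamic regret of online least squares in high dimension, including its leading constant. Features, labels and comparators are bounded by one, prediction is improper, and the comparator has Euclidean path length at most $P$. If the dimension $d$ and the ratio $T/(1+P)$ both tend to infinity, at any relative speed, the minimax regret over $T$ rounds is

$$(1+o(1))\ \min_{\theta>0}\Big\{d\theta+dP\sinh\theta+\frac{T}{2d(e^{2\theta}-1)}\Big\}.$$

This is asymptotic to $\sqrt{T(1+P)}$ when $T\ll d^2(1+P)$, and to $\frac d2\log(T/d^2)+\frac32(dTP^2/4)^{1/3}$ when $T\gg d^2(1+P)$. It also gives the whole transition between these regimes. The formula is the isotropic case of a result for arbitrary per-coordinate feature energies, which is sharp whenever an explicit effective dimension is large. The lower bound builds the comparator from both past and future label noise. One learner, given neither $T$ nor $P$, attains the upper bound. It is not computationally efficient.

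## 1 INTRODUCTION

Dynamic regret compares an online learner with a moving sequence of predictors. For least squares, three rates describe this comparison. A fixed predictor costs $O(d\log T)$ (Vovk, 2001; Azoury & Warmuth, 2001). Gradient methods pay $O(\sqrt{T(1+P)})$ against paths of length $P$ in any dimension (Zinkevich, 2003; Zhang et al., 2018). Curvature improves the dependence to $T^{1/3}P^{2/3}$ at a price in $d$ (Baby & Wang, 2021; Zhang et al., 2025).

Our starting point is Anonymous (2027). That paper obtains regret $O(d\log^2T+d^{2/3}T^{1/3}P^{2/3}\log^{4/3}T)$ from logarithmically many Gaussian components. Over a range of parameters it also proves the lower bound $\frac{3}{2048}d^{1/3}T^{1/3}P^{2/3}$. Li et al. (2026) show that the exponent $d^{1/3}$ is correct, with logarithmic factors and unspecified constants between their bounds. We ask for the value of the minimax regret itself.

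In high dimension this value has a closed form, and the three rates are its limits. The upper bound uses a stationary Gaussian prior whose clock is the comparator's arc length. A matrix potential controls the resulting Kalman filter for every feature order and every clock. The equality case of that potential then suggests the hard stream: the comparator rests, moves at constant speed, and rests again. The contributions, all under unit bounds and improper prediction, are:

- We prove a lower bound and a matching upper bound. Their relative gap is $O(M_0^{-1/4})$, where $M_0=\min\{d,\sqrt{T/(1+P)}\}\ge3$. When $M_0\to\infty$ and $T\gg d^2(1+P)$, the coefficient of $d^{1/3}T^{1/3}P^{2/3}$ is $\frac32\,4^{-1/3}\approx0.945$, with no logarithm.
- We extend both bounds to any prescribed energies $\sum_ta_{t,i}^2\le g_i$ of the feature coordinates. The relative gap is $O(M^{-1/4})$ for an effective dimension $M\ge1$ defined below.
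- The upper bound remains valid with the retained dimension and the observation-equivalent path length of Anonymous (2027), at the additive cost of their compression budget.

Table 1: Dynamic regret under Euclidean path length, with $X_T=T^{1/3}P^{2/3}$ and $T\gg d^2(1+P)$. The last row assumes $d\to\infty$. The first two learners are efficient, and Li et al. also cover proper exp-concave learning.

| Work | Upper bound | Lower bound |
|---|---|---|
| Anonymous (2027) | $O(d\log^2T+d^{2/3}X_T\log^{4/3}T)$ | $\frac3{2048}d^{1/3}X_T$, if $TP^2\ge8d^2$ |
| Li et al. (2026) | $O(d\log^2T+d^{1/3}X_T\log^{4/3}T)$ | $\Omega(d+d^{1/3}X_T)$ |
| This paper | $(1+o(1))\big[\frac d2\log\frac T{d^2}+\frac32(\frac d4)^{1/3}X_T\big]$ | the same |

## 2 Related Work

### 2.1 Rates for curved losses

Zhang et al. (2025) obtain the dimension factor $d$ in the fast rate through mixability. Anonymous (2027) and Wang et al. (2026) obtain $d^{2/3}$ from interval regret. The closest result is that of Li et al. (2026). For $T\gtrsim d^2$ they identify the rate $d+\min\{d^{1/3}X_T,\sqrt{TP},T\}$ up to logarithms. Their lower bound and that of Anonymous (2027) hide independent signs in time blocks and apply a two-point test.

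### 2.2 Gaussian priors and sharp constants

Regret bounds consisting of a prior energy and a log-determinant are standard for Gaussian processes (Kakade et al., 2005). Moroshko et al. (2015) analyse Kalman-type forecasters under a budget on *squared* increments, and Jacobsen et al. (2025) treat general temporal kernels. A path-length budget allows the speed to vary freely, so we mix over clocks. Correcting a coarse mixture by gradient steps follows an idea of Gaillard & Gerchinovitz (2015).

Our hard labels are a predictable mean plus a random sign, as in the offset Rademacher lower bounds of Rakhlin & Sridharan (2014). The principle that Gaussian priors become exact when many coordinates share a quadratic constraint goes back to Pinsker (1980). Mourtada (2023) studies the related worst-case problem for Gaussian log loss.

## 3 Problem Setup: Online Least Squares

### 3.1 Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and clip denotes projection onto $[-1,1]$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants. We write $\ell(z,y)=\frac12(z-y)^2$, $f_t(u)=\ell(a_t^\top u,y_t)$, $G_T=\sum_{t\le T}a_ta_t^\top$ and $S_T=\operatorname{tr}G_T$.

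### 3.2 Protocol and standing assumption

In round $t$ the learner sees $a_t\in\mathbb R^d$, predicts any real number $\hat y_t$, and then sees $y_t$. Set

$$R_T(u_{1:T})=\sum_{t=1}^T\big[\ell(\hat y_t,y_t)-f_t(u_t)\big],\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|.$$

**Assumption 1** (Unit bounds). *For every $t$, $\|a_t\|\le1$, $|y_t|\le1$ and $\|u_t\|\le1$.*

As in Section 5.4 of Anonymous (2027), let $\mathfrak R_{T,d}(P)=\inf\sup\mathbb E R_T$. The infimum is over randomized learners. The supremum is over deterministic triples $(a_{1:T},y_{1:T},u_{1:T})$ satisfying Assumption 1 and $P_T\le P$.

For $g\in[0,\infty)^d$, define $\mathfrak R_T(g,P)$ by adding the constraints $\sum_ta_{t,i}^2\le g_i$. Both values are nonnegative, since the zero stream is admissible.

## 4 Algorithm: Gaussian Paths on an Unknown Clock

The learner aggregates a continuum of experts. Each expert guesses how far the comparator moves in successive cells of rounds. It follows a Gaussian path between cells and corrects that path by gradient descent within each cell.

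**Algorithm 1** (Mixture over clocks; no tuning inputs)

*Prior over experts.*

1. Draw positive integers $\bar m,\bar b,q$ independently, each equal to $j$ with probability $1/(j(j+1))$. Put $\gamma=\sqrt{\bar m/\bar b}$.
2. Draw $h_1,h_2,\dots$ independently, with $\Pr(h_j=k/q)=2^{-k}$ for $k\ge1$.
3. Draw the Markov chain $Z_1\sim\mathcal N(0,I/\bar m)$, $Z_{j+1}\sim\mathcal N\big(e^{-\gamma h_j}Z_j,(1-e^{-2\gamma h_j})I/\bar m\big)$.

*Predictions of one expert.*

4. Close the current cell after the round in which its sum of $\|a_t\|^2$ reaches $q^2$.
5. Start cell $j$ with $w_t=0$. In that cell, predict $z_t=\operatorname{clip}(a_t^\top(Z_j+w_t))$. Obtain $w_{t+1}$ by projecting $w_t-(h_j/q)(z_t-y_t)a_t$ onto the centred ball of radius $h_j$.

*Aggregation.*

6. Let $\mathbb E_t$ be expectation under the prior reweighted by $\exp(-\sum_{s<t}\ell(z_s,y_s))$. Predict
$$\hat y_t=\tfrac12\log\frac{\mathbb E_te^{-\ell(z_t,1)}}{\mathbb E_te^{-\ell(z_t,-1)}}.$$

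The mixture ranges over all clocks. We use it to identify the minimax value and claim no bound on its time or state.

## 5 Main results

For a symmetric matrix $X\succeq I$ with $X\ne I$, put

$$m=\operatorname{tr}(I-X^{-1}),\qquad b=\operatorname{tr}(X-I),\qquad M=\frac b{\|X\|},$$

$$F(X;G,P)=\frac12\Big[\log\det X+P\sqrt{mb}+\frac{\operatorname{tr}(GX^{-1})}{m}\Big].\tag{1}$$

We call $M$ the *effective dimension* of $X$. Vectors appearing as arguments of $F$ stand for diagonal matrices. All proofs are in the appendices.

### 5.1 An upper bound adapted to the features

**Theorem 1** (Upper bound). *Under Assumption 1, for every $T$, every stream, every comparator sequence and every $X\succeq I$ with $M\ge1$, Algorithm 1 satisfies*

$$R_T(u_{1:T})\le(1+CM^{-1/4})\,F(X;G_T,P_T).$$

The matrix $X$ appears only in the analysis, so it may be chosen after the stream is known.

### 5.2 A matching lower bound for every energy profile

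For $g\in[0,\infty)^d\setminus\{0\}$ and $P\ge0$, let

$$\mathcal V(g,P)=\inf\big\{F(x;g,P):x\in[1,\infty)^d,\ x\ne\mathbf 1\big\}.$$

**Lemma 1** (Balance equations). *The infimum is attained. Every minimizer satisfies*

$$g_i=m(x_i-1)+\tfrac12Lm(x_i^2-1)\quad(1\le i\le d),\qquad L=P\sqrt{m/b}.\tag{2}$$

*With $S=\sum_ig_i$, it also satisfies $M\ge\frac13\min\{S/\max_ig_i,\ \sqrt{S/(1+P)}\}$.*

**Theorem 2** (Minimax value for prescribed energies). *Suppose $0<\sum_ig_i\le T$ and some minimizer has effective dimension $M\ge1$. Then*

$$(1-CM^{-1/4})\,\mathcal V(g,P)\le\mathfrak R_T(g,P)\le(1+CM^{-1/4})\,\mathcal V(g,P).$$

Equation 2 describes the hard stream. Its first term is feature energy spent while the comparator rests, half at the start and half at the end. Its second term is spent while the comparator moves for clock time $L$.

Coordinate $i$ of the comparator is a weighted sum of the label noise. The weights decay at rate $1$ into the past and at rate $x_i$ into the future. We make the past contribution the mean of the next label, so it causes the comparator no prediction error. The present contribution lowers the comparator's loss. The future contribution raises that loss, but keeps the path short.

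### 5.3 The minimax value and its regimes

Taking $g_i=T/d$ and $x_i=e^{2\theta}$ leads to

$$\mathcal V_{T,d}(P)=\min_{\theta>0}\Big\{d\theta+dP\sinh\theta+\frac T{2d(e^{2\theta}-1)}\Big\}.\tag{3}$$

**Theorem 3** (Minimax dynamic regret). *If $M_0=\min\{d,\sqrt{T/(1+P)}\}\ge3$, then*

$$\Big|\frac{\mathfrak R_{T,d}(P)}{\mathcal V_{T,d}(P)}-1\Big|\le CM_0^{-1/4}.$$

**Corollary 1** (The two ends of the formula). *Let $d\to\infty$ and $T/(1+P)\to\infty$. Then*

$$\mathfrak R_{T,d}(P)\sim\begin{cases}\sqrt{T(1+P)},&\text{if }T/(d^2(1+P))\to0,\\[2pt] \frac d2\log(T/d^2)+\frac32(dTP^2/4)^{1/3},&\text{if }T/(d^2(1+P))\to\infty.\end{cases}$$

Some restriction on $P/T$ is necessary: predicting zero gives regret at most $T/2$, whereas equation 3 is unbounded in $P$.

Finally, consider the feature gate of Anonymous (2027) with budget $\varepsilon$, label bound one and reference point zero. By their Theorems 2 and A.6, it causally outputs orthogonal projections $\tilde a_t$ of the features. These span a space of some dimension $r$, the retained dimension, and satisfy $2\sum_t\|a_t-\tilde a_t\|\le\varepsilon$. Their quantity $P_T^{\rm obs}$ is the least length of a path $v_{1:T}$ in the unit ball with $a_t^\top v_t=a_t^\top u_t$ for all $t$.

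**Corollary 2** (Retained dimension). *Under Assumption 1, suppose $M_1=\min\{r,\sqrt{T/(1+P_T^{\rm obs})}\}\ge3$. Then Algorithm 1 run on $\tilde a_{1:T}$ satisfies*

$$R_T(u_{1:T})\le(1+CM_1^{-1/4})\,\mathcal V_{T,r}(P_T^{\rm obs})+\varepsilon.$$

## 6 Conclusion

When the dimension and the number of rounds per unit of movement are large, equation 3 gives the minimax dynamic regret of unit-bounded least squares to leading order. It is therefore the limit of any improvement to the known worst-case guarantees in that range. We have not determined the exact constant at a fixed dimension, and we do not claim that the error exponent $1/4$ is optimal. We also leave open whether a learner with logarithmic state can attain the same value.

## A Auxiliary Facts

We use two published results.

**Mixability** (Vovk, 2001). For any distribution of $z\in[-1,1]$, the prediction in step 6 satisfies $\ell(\hat y,y)\le-\log\mathbb Ee^{-\ell(z,y)}$ for all $y\in[-1,1]$. Telescoping gives

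$$\sum_t\ell(\hat y_t,y_t)\le-\log\mathbb E_{\rm prior}\exp\Big(-\sum_t\ell(z_t,y_t)\Big).\tag{4}$$

**Fourth moments** (Bonami, 1970). A polynomial $Y$ of degree at most two in independent uniform signs satisfies $\mathbb EY^4\le81(\mathbb EY^2)^2$. For a linear form, direct expansion gives $\mathbb EY^4\le3(\mathbb EY^2)^2$.

**Lemma A.1** (Scale comparisons). *Let $\lambda=\frac12\sqrt{mb}$ and $F=F(X;G,P)$ with $G\succeq0$. Then*

$$M\le m\le b,\qquad 2F\ge M\max\{1,\log\|X\|\},\qquad \operatorname{tr}G/\lambda^2\le8F/M.$$

*Proof.* Let $x_*=\|X\|$. Each eigenvalue $x$ obeys $(x-1)/x_*\le1-1/x\le x-1$, which proves the first claim.

Concavity gives $\log x\ge(x-1)\log x_*/(x_*-1)$. Hence $\log\det X\ge Mx_*\log x_*/(x_*-1)\ge M\max\{1,\log x_*\}$.

Finally, $F\ge\operatorname{tr}G/(2mx_*)=M\operatorname{tr}G/(8\lambda^2)$. □

## B Proofs for Section 5.1

Fix the stream, the comparator and the integers $\bar m,\bar b,q$. The rounds $1,\dots,T$ meet $N\le1+S_T/q^2$ cells. Let $j(t)$ be the cell of round $t$, and let $v_j$ be the comparator in the first round of cell $j$.

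Let $p_j$ be the comparator's path length from that round to the first round of cell $j+1$, or to round $T$ if $j=N$. We analyse the clock $h_j=(\lfloor qp_j\rfloor+1)/q$. It satisfies

$$h_j\ge p_j,\qquad H:=\sum_{j\le N}h_j\le P_T+\frac1q+\frac{S_T}{q^3},\tag{5}$$

and its prior probability is $2^{-qH}$. Write $r_t=u_t-v_{j(t)}$.

**Lemma B.1** (Movement within cells). *For every value of $Z_{1:N}$,*

$$\sum_t\ell(z_t,y_t)\le\sum_tf_t(Z_{j(t)}+r_t)+6qH.$$

*Proof.* Define $\tilde\ell(z,y)=\ell(\operatorname{clip}z,y)+(\operatorname{clip}z-y)(z-\operatorname{clip}z)$. This function is convex in $z$, has derivative $\operatorname{clip}z-y$, and lies between $\ell(\operatorname{clip}z,y)$ and $\ell(z,y)$. With $\nabla_t=(z_t-y_t)a_t$, it follows that

$$\ell(z_t,y_t)-f_t(Z_{j(t)}+r_t)\le\nabla_t^\top(w_t-r_t).$$

Fix cell $j$ and put $\eta=h_j/q$. Since $\|r_t\|\le h_j$, nonexpansiveness of projection gives

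$$\nabla_t^\top(w_t-r_t)\le\frac{\|w_t\|^2-\|w_{t+1}\|^2+2(w_{t+1}-w_t)^\top r_t}{2\eta}+\frac\eta2\|\nabla_t\|^2.$$

Here the last iterate of the cell is taken before the reset. The squared norms telescope to a nonpositive number. Summation by parts gives $\sum_t(w_{t+1}-w_t)^\top r_t\le2h_j^2$, because $r_t$ has path length at most $h_j$ within the cell. Also $\sum_t\|\nabla_t\|^2\le4(q^2+1)\le8q^2$. The cell therefore contributes at most $2h_j^2/\eta+4\eta q^2=6qh_j$. □

The density of $Z_{1:N}$ is proportional to $e^{-\mathcal E}$, where

$$\mathcal E(v)=\frac{\bar m}2\Big[\|v_1\|^2+\sum_{j<N}\frac{\|v_{j+1}-e^{-\gamma h_j}v_j\|^2}{1-e^{-2\gamma h_j}}\Big].$$

**Lemma B.2** (Prior energy). $\mathcal E(v_{1:N})\le\frac{\bar m}2+\frac{\bar mH}4(\gamma+\gamma^{-1})$.

*Proof.* Expanding shows that the $j$-th summand equals

$$\frac{\|v_{j+1}-v_j\|^2}{2\sinh(\gamma h_j)}+\tanh\Big(\frac{\gamma h_j}2\Big)\frac{\|v_{j+1}\|^2+\|v_j\|^2}2+\frac{\|v_{j+1}\|^2-\|v_j\|^2}2.$$

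The first two terms are at most $h_j/(2\gamma)$ and $\gamma h_j/2$. The last terms, together with $\|v_1\|^2$, sum to $(\|v_1\|^2+\|v_N\|^2)/2\le1$. □

**Lemma B.3** (Log-determinant on any clock). *Let $K$ be the covariance matrix of $(a_t^\top Z_{j(t)})_{t\le T}$. For every $X\succeq I$,*

$$\log\det(I+K)\le\log\det X-m+\frac{\operatorname{tr}(G_TX^{-1})}{\bar m}+\frac{\gamma H}2(b-m).$$

*Proof.* Consider observing each $a_t^\top Z_{j(t)}$ with independent standard Gaussian noise. Let $\Sigma_t$ be the covariance of $Z_{j(t)}$ given the earlier observations. Factoring the determinant into conditional variances gives

$$\log\det(I+K)=\sum_t\log(1+a_t^\top\Sigma_ta_t).$$

We track the normalized precision $\Lambda=(\bar m\Sigma)^{-1}$ through the potential

$$\Psi(\Lambda)=\operatorname{tr}(X^{-1}\Lambda)-\log\det\Lambda.$$

Initially $\Lambda=I$ and $\Psi=d-m$. The minimum of $\Psi$ is $\Psi(X)=d-\log\det X$.

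An observation adds $a_ta_t^\top/\bar m$ to $\Lambda$. It therefore changes $\Psi$ by $a_t^\top X^{-1}a_t/\bar m-\log(1+a_t^\top\Sigma_ta_t)$.

Between cells, $\Lambda^{-1}$ becomes $e^{-2\gamma h_j}\Lambda^{-1}+(1-e^{-2\gamma h_j})I$. This is the flow $\dot\Lambda=2\gamma(\Lambda-\Lambda^2)$ run for time $h_j$. Put $\Lambda_*=(I+X)/2$. Completing the square along the flow,

$$\frac{\dot\Psi}{2\gamma}=\operatorname{tr}\big[(I+X^{-1})\Lambda-X^{-1}\Lambda^2-I\big]=\frac{b-m}4-\operatorname{tr}\big[(\Lambda-\Lambda_*)X^{-1}(\Lambda-\Lambda_*)\big]\le\frac{b-m}4.$$

Summing all changes and bounding the final potential below by its minimum proves the claim. □

*Proof of Theorem 1.* Completing the square in the Gaussian integral gives

$$-\log\mathbb E_Ze^{-\sum_tf_t(Z_{j(t)}+r_t)}=\min_{v'}\Big\{\mathcal E(v')+\sum_tf_t(v'_{j(t)}+r_t)\Big\}+\tfrac12\log\det(I+K).\tag{6}$$

At $v'=v$, the loss inside the minimum is $\sum_tf_t(u_t)$.

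Write $F=F(X;G_T,P_T)$, $\delta=M^{-1/4}$ and $\lambda=\frac12\sqrt{mb}$. Choose

$$\bar m=\lceil m\rceil,\qquad\bar b=\lceil b\rceil+1,\qquad q=\lceil\delta\lambda\rceil.$$

Since $\delta\lambda\ge\frac12$, we have $q\le2\delta\lambda$. All three integers are at most $3b$, so their joint prior probability is at least $(4b)^{-6}$.

In Lemma B.2 plus half of Lemma B.3, the coefficient of $H$ is

$$\frac{\bar m}{4\gamma}+\frac\gamma4(\bar m+b-m)\le\tfrac12\sqrt{\bar m\bar b}\le(1+2\delta)\lambda.$$

Lemma B.1 and the prior probability of the clock cost at most $7qH\le14\delta\lambda H$ more. Restrict the expectation in equation 4 to the chosen integers and clock, and apply equation 6. This gives

$$R_T\le\tfrac12\log\det X+\frac{\operatorname{tr}(G_TX^{-1})}{2m}+(1+16\delta)\lambda H+\tfrac12+6\log(4b).$$

By equation 5 and Lemma A.1,

$$\lambda H\le\lambda P_T+\delta^{-1}+\frac{S_T}{\delta^3\lambda^2}\le\lambda P_T+10\delta F.$$

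The same lemma gives $\log(4b)=\log(4M)+\log\|X\|\le2F(1+\log(4M))/M=O(\delta F)$ and $\frac12\le\delta F$. Hence $R_T\le(1+C\delta)F$. □

## C Proofs for Section 5.2

*Proof of Lemma 1.* The objective is continuous and tends to infinity as $x\to\mathbf 1$ or $\|x\|\to\infty$. A minimizer therefore exists. Put

$$W=\sum_i\frac{g_i}{x_i},\qquad\Delta=1+\frac L2+\frac{Lb}{2m}-\frac W{m^2}.$$

Differentiation gives

$$s_i:=2x_i^2\,\partial_iF=(x_i-1)+\tfrac L2(x_i^2-1)-g_i/m+\Delta.$$

Using $\sum_i1/x_i=d-m$, we get $\sum_is_i/x_i=d\Delta$. At a minimizer, $s_i\ge0$, with equality if $x_i>1$. If $x_i=1$ then $s_i\le\Delta$, and there are at most $d-1$ such indices. Thus $0\le d\Delta\le(d-1)\Delta$. So $\Delta=0$ and every $s_i=0$, which is equation 2.

Let $x_*=\max_ix_i$. Equation 2 implies $x_i-1\ge(x_*-1)g_i/\max_jg_j$. If $x_*\ge2$, summing gives $M\ge S/(2\max_jg_j)$. If $x_*<2$, then $m\le b$ and $L\le P$ give $S\le\frac32b^2(1+P)$. In that case $M\ge b/2\ge\frac13\sqrt{S/(1+P)}$. □

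For the lower bound, fix $x$ with $M\ge1$ and put $\delta=M^{-1/4}$. Coordinates with $x_i=1$ are set to zero and ignored. We now treat $L\ge0$ as a free parameter. Let $g(L)$ be the right side of equation 2, and set

$$P(L)=L\sqrt{b/m},\qquad S(L)=\sum_ig_i(L),\qquad F(L)=F(x;g(L),P(L)).$$

**Proposition C.1** (One block). *Suppose $\delta$ is below a sufficiently small absolute constant and $L\le8/\delta$. There is a distribution over instances of $\lceil S(L)\rceil$ rounds on which every learner has expected regret at least $(1-C\delta)F(L)$. Every instance in its support satisfies Assumption 1, has energies at most $g(L)$, and has path length at most $P(L)$.*

*Proof.* **A deterministic kernel.** Work on $[-1,L+1]$, and let $c(s)$ be the projection of $s$ onto $[0,L]$. Define the density

$$\rho_i(s)=\begin{cases}m(x_i^2-1)/2,&s\in[0,L],\\ m(x_i-1)/2,&\text{otherwise}.\end{cases}$$

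Its integral is $g_i(L)$. Let $\nu_i$ rise linearly from $1$ to $(1+x_i)/2$ on $[-1,0]$, stay constant on $[0,L]$, and rise linearly to $x_i$ on $[L,L+1]$. Thus $\nu_i'=\rho_i/m$ on the two outer intervals. For $c\in[0,L]$, put

$$k_i(c,s)=\frac{\exp\big(-[c-c(s)]_+-x_i[c(s)-c]_+\big)}{m\nu_i(s)}.$$

Let $\pi_i=(x_i-1)/(m(x_i+1))$. The measure $\rho_i(m\nu_i)^{-2}ds$ has mass $\pi_i$ on $[-1,0]$, density $2\pi_i$ on $[0,L]$, and mass $\pi_i/x_i$ on $[L,L+1]$. Integrating the exponentials gives, for every $c\in[0,L]$,

$$\int_{s<c}k_i(c,s)^2\rho_i\,ds=\pi_i,\qquad\int_{s>c}k_i(c,s)^2\rho_i\,ds=\pi_i/x_i.\tag{7}$$

Write $\|\cdot\|_i$ for the norm of $L^2(\rho_i)$. Equation 7 has three consequences:

$$\|k_i(c)\|_i^2=\frac{1-1/x_i}m\le\frac1m,\qquad\sum_i\|k_i(c)\|_i^2=1,\tag{8}$$

$$\|k_i(c)-k_i(c')\|_i^2\le\frac{x_i-1}m|c-c'|^2,\tag{9}$$

$$\sum_i\|k_i(c)-k_i(c')\|_i^2\le4|c-c'|.\tag{10}$$

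Equation 8 adds the two integrals. For equation 9, the derivative in $c$ is $-k_i$ on $s<c$ and $x_ik_i$ on $s>c$. Its squared norm is $\pi_i(1+x_i)=(x_i-1)/m$, and we integrate in $c$.

For equation 10, let $h=c'-c\ge0$. Keeping only $s<c$ and $s>c'$ gives $\langle k_i(c),k_i(c')\rangle_i\ge\pi_ie^{-h}+(\pi_i/x_i)e^{-x_ih}$. The squared distance is therefore at most $4\pi_ih$, and $\sum_i\pi_i\le1$.

Equation 7 and the relation $\nu_i'=\rho_i/m$ also give, for every $\tau\in[-1,L+1]$,

$$\varphi_i(\tau):=\int_{s>\tau}k_i(c(\tau),s)^2\rho_i\,ds=\frac1m\Big(\frac1{\nu_i(\tau)}-\frac1{x_i}\Big).$$

This function is nonincreasing. Define the gain and the penalty

$$\mathsf A=\sum_i\int\frac{\rho_i}{m\nu_i}=\sum_i\log x_i+Lb,\qquad\mathsf Q=\sum_i\int\rho_i\varphi_i=\mathsf A-\sum_i\frac{g_i(L)}{mx_i}.$$

Since $P(L)\sqrt{mb}=Lb$, comparison with equation 1 yields

$$\mathsf A-\mathsf Q/2=F(L),\qquad0\le\mathsf Q\le\mathsf A\le2F(L).\tag{11}$$

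**The random stream.** Split $[-1,L+1]$ into $\lceil S(L)\rceil$ consecutive intervals $J_t$ of equal mass under $\sum_i\rho_i$. Each has mass at most one. Let $\tau_t$ be the right endpoint of $J_t$, and set $c_t=c(\tau_t)$ and $\alpha_{t,i}^2=\int_{J_t}\rho_i$. Let $\bar k_i(c,t)$ be the $\rho_i$-average of $k_i(c,\cdot)$ on $J_t$.

Draw independent uniform signs $\zeta_{t,i}$ and $\xi_t$, and put

$$a_{t,i}=\alpha_{t,i}\zeta_{t,i},\qquad U_i(c)=\sum_s\bar k_i(c,s)\,\xi_sa_{s,i}.$$

Then $\|a_t\|\le1$. The products $\xi_s\zeta_{s,i}$ are independent uniform signs, so the processes $U_i$ are independent. Averaging contracts $L^2$ norms, which gives

$$\mathbb EU_i(c)^2\le\|k_i(c)\|_i^2,\qquad\mathbb E(U_i(c)-U_i(c'))^2\le\|k_i(c)-k_i(c')\|_i^2.$$

Separate the terms with $s<t$, $s=t$ and $s>t$ to write

$$a_t^\top U(c_t)=\mu_t+\kappa_t\xi_t+\omega_t.$$

The coefficient $\kappa_t=\sum_i\int_{J_t}k_i(c_t,s)\rho_i\,ds$ is deterministic and lies in $[0,1/m]$. On $[0,L]$ we have $\sum_i\rho_i\ge mb\ge M^2$, so $c(\cdot)$ changes by at most $M^{-2}$ on each $J_t$. Together with orthogonality of the signs, this gives

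$$\sum_t\kappa_t\ge(1-M^{-2})\mathsf A,\qquad\mathbb E\mu_t^2\le\frac1m,\qquad\sum_t\mathbb E\omega_t^2\le\sum_{t,i}\alpha_{t,i}^2\varphi_i(\tau_t)\le\mathsf Q.\tag{12}$$

Let $\sigma=1/(1+\delta)$ and $\chi_t=\mathbf 1\{|\mu_t|\le\delta\}$. In round $t$ we present the feature $\chi_ta_t$ and the label

$$y_t=\chi_t\,\sigma(\mu_t+\xi_t).$$

The comparator is $u_t=\sigma U(c_t)$. The feature, label and energy constraints always hold. Chebyshev's inequality gives $\Pr(\chi_t=0)\le\delta^2$.

**The comparator is admissible with high probability.** Let $E$ be the event that all $\|u_t\|\le1$ and the path length is at most $P(L)$.

For the length, put $D_t=U(c_t)-U(c_{t-1})$ and $\beta_t=(c_t-c_{t-1})\sqrt{b/m}$, so that $\sum_t\beta_t\le P(L)$. Equation 9 gives

$$\mathbb E\|D_t\|^2\le\beta_t^2,\qquad\operatorname{Var}\|D_t\|^2\le2\sum_i(\mathbb ED_{t,i}^2)^2\le2\beta_t^4/M.$$

If $\beta_t=0$ then $D_t=0$. Otherwise

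$$\|D_t\|\le\beta_t+\frac{\|D_t\|^2-\mathbb E\|D_t\|^2}{2\beta_t}.$$

By the triangle inequality, the sum of these fractions has $L^2$ norm at most $P(L)/\sqrt{2M}$. Hence $\sum_t\|D_t\|\le(1+\delta)P(L)$ except with probability at most $\delta^2/2$.

For the radius, put $Y(c)=\|U(c)\|^2-\mathbb E\|U(c)\|^2$. This is continuous in $c$ and has degree two in the signs $\xi_s\zeta_{s,i}$. Equation 8 gives $\mathbb EY(c)^2\le2/m$. Independence of the coordinates, Cauchy–Schwarz and equation 10 give

$$\mathbb E(Y(c)-Y(c'))^2\le3\sum_i\mathbb E(U_i(c)-U_i(c'))^2\ \mathbb E(U_i(c)+U_i(c'))^2\le\frac{48|c-c'|}m.$$

Take an interval of length at most one. By Bonami's inequality, the largest of its $2^j$ dyadic increments at level $j$ has $L^4$ norm at most $C2^{-j/4}/\sqrt m$. Summing over $j$ gives $\mathbb E\sup|Y|^4\le C/m^2$ on that interval. A union bound over $[0,L]$ then yields

$$\Pr\Big(\sup_c\|U(c)\|>1+\delta\Big)\le\frac{C(1+L)}{m^2\delta^4}\le C\delta^3.$$

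Consequently $\Pr(E^c)\le C\delta^2$.

**The regret.** Fix any learner and put $e_t=\hat y_t-\sigma\mu_t$. Rounds with $\chi_t=0$ contribute nonnegative regret. In the other rounds, the learner's residual is $\sigma\xi_t-e_t$ and the comparator's is $\sigma((1-\kappa_t)\xi_t-\omega_t)$. The regret $R$ therefore satisfies

$$R\ge\mathsf B+\sigma^2\Big[\sum_t\chi_t\big(\kappa_t-\tfrac12\kappa_t^2\big)+\mathsf Z-\tfrac12\sum_t\omega_t^2\Big],\tag{13}$$

where

$$\mathsf B=\sum_t\chi_t\big(\tfrac12e_t^2-\sigma\xi_te_t\big),\qquad\mathsf Z=\sum_t\chi_t(1-\kappa_t)\xi_t\omega_t.$$

The sign $\xi_t$ is independent of the earlier signs, of $a_t$ and of the learner's seed. These determine $\chi_t$ and $e_t$. Since $\cosh(\sigma e)\le\exp(e^2/2)$, we obtain $\mathbb E\exp(-\mathsf B)\le1$. As $\mathsf B\mathbf 1_E\ge-\exp(-\mathsf B)$, this gives $\mathbb E[\mathsf B\mathbf 1_E]\ge-1$.

Next, regroup $\mathsf Z$ by the later round:

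$$\mathsf Z=\sum_s\sum_i\xi_sa_{s,i}\sum_{t<s}\chi_t(1-\kappa_t)\,\xi_ta_{t,i}\,\bar k_i(c_t,s).$$

The terms indexed by $(s,i)$ are orthogonal, and each inner sum is a sum of martingale differences. Thus

$$\mathbb E\mathsf Z^2\le\sum_{t<s}\sum_i\alpha_{t,i}^2\alpha_{s,i}^2\bar k_i(c_t,s)^2=\sum_t\mathbb E\omega_t^2\le\mathsf Q.$$

Multiply equation 13 by $\mathbf 1_E$ and take expectations. Using $\mathbb E[\chi_t\mathbf 1_E]\ge1-C\delta^2$ and equation 12,

$$\mathbb E[R\mathbf 1_E]\ge-1+\sigma^2\big[(1-C\delta^2)\mathsf A-\sqrt{\mathsf Q}-\mathsf Q/2\big]\ge(1-C\delta)F(L).$$

The last step uses equation 11 and the bound $F(L)\ge\delta^{-4}/2$ from Lemma A.1. For small $\delta$ the right side is positive, so it also bounds $\mathbb E[R\mid E]$ from below. The law of the instance conditioned on $E$ is the required distribution. It does not depend on the learner. □

*Proof of Theorem 2.* Let $x$ be the given minimizer. For the upper bound, apply Theorem 1 with $X=\operatorname{diag}(x)$ and use $\operatorname{tr}(G_TX^{-1})\le\sum_ig_i/x_i$.

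For the lower bound we may assume $\delta$ is small, since otherwise enlarging $C$ makes the claim trivial. Take $L$ from equation 2. Then $g(L)=g$, $P(L)=P$ and $F(L)=\mathcal V(g,P)$. If $L\le8/\delta$, use Proposition C.1 directly.

If $L>8/\delta$, put $N=\lfloor\delta L/4\rfloor$ and $L_0=L/N-2\in[0,8/\delta]$. Concatenate $N$ independent blocks with parameter $L_0$. The three budgets are respected:

- *Energy.* Since $x_i-1\le(x_i^2-1)/2$, coordinate $i$ uses at most $\frac m2(x_i^2-1)N(L_0+1)\le g_i$.
- *Rounds.* Since $\frac m2\sum_i(x_i^2-1)\ge1$, there are at most $\frac m2\sum_i(x_i^2-1)N(L_0+2)\le\sum_ig_i\le T$ rounds.
- *Path length.* Each junction costs at most $2$ and $b\ge m$, so the length is at most $N(L_0+2)\sqrt{b/m}=P$.

Earlier blocks act as an independent seed for the learner, so Proposition C.1 applies to each block. The function $F(\cdot)$ is affine with nonnegative coefficients. Hence $NF(L_0)\ge(NL_0/L)F(L)\ge(1-\delta/2)F(L)$.

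In both cases, pad to $T$ rounds with zero features, zero labels and a constant comparator. Every learner then has average regret at least $(1-C\delta)\mathcal V(g,P)$ over admissible instances. Its worst-case regret is at least this average. □

## D Proofs for Section 5.3

*Proof of Theorem 3.* Take $g_i=T/d$. For fixed $m$ and $L$, the right side of equation 2 is strictly increasing in $x_i$. All coordinates of a minimizer therefore share one value $x=e^{2\theta}$. Substitution in equation 1 gives $\mathcal V(g,P)=\mathcal V_{T,d}(P)$, and Lemma 1 gives $M\ge M_0/3\ge1$.

The lower bound follows from Theorem 2 and $\mathfrak R_{T,d}(P)\ge\mathfrak R_T(g,P)$. The upper bound follows from Theorem 1 with $X=xI$, because $\operatorname{tr}G_T\le T$. □

*Proof of Corollary 1.* Put $s=T/d^2$. At the minimizer, equation 2 reads

$$s=4\sinh^2\theta\,(1+P\cosh\theta).$$

If $s/(1+P)\to0$, then $\theta\sim\frac12\sqrt{s/(1+P)}$. The first two terms of equation 3 together are asymptotic to $\frac12\sqrt{T(1+P)}$, and so is the third.

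If $s/(1+P)\to\infty$, then $x=e^{2\theta}\to\infty$. Whenever $x\to\infty$, the objective is $(1+o(1))\,d\,\phi(x)$, where

$$\phi(x)=\tfrac12\log x+\tfrac12P\sqrt x+\frac s{2x}.$$

The last two terms have infimum $y_*=\frac32(sP^2/4)^{1/3}$. It is attained at $x_1=(2s/P)^{2/3}$, with $x_1=\infty$ when $P=0$. The choice $x=\min\{x_1,s\}$ tends to infinity and gives $\phi\le\frac12\log s+y_*+\frac12$.

Conversely, $\phi(x)\ge\frac12\log x+y_*$ and $s/x\le2\phi(x)$. Hence $\phi(x)+\frac12\log(2\phi(x))\ge\frac12\log s+y_*$. The right side diverges, so $\mathcal V_{T,d}(P)\sim d(\frac12\log s+y_*)$. Theorem 3 completes the proof. □

*Proof of Corollary 2.* By compactness, some path $v_{1:T}$ attains $P_T^{\rm obs}$. Let $\Pi$ project onto the span of the $\tilde a_t$. Let $\theta$ attain $\mathcal V_{T,r}(P_T^{\rm obs})$, and put $X=I+(e^{2\theta}-1)\Pi$. By Lemma 1, its effective dimension is at least $M_1/3$.

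Theorem 1 bounds the regret against $v_{1:T}$ on the features $\tilde a_t$ by $(1+CM_1^{-1/4})\mathcal V_{T,r}(P_T^{\rm obs})$. The loss is $2$-Lipschitz in the prediction on $[-1,1]$. Returning to the true features therefore costs at most $2\sum_t\|a_t-\tilde a_t\|\le\varepsilon$. Finally, $f_t(v_t)=f_t(u_t)$ for every $t$. □
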